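# A short proof of strong convergence of a viscosity method for proximal split feasibility and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the strong convergence theorem of Khuangsatung, Jailoka and Suantai for the proximal split feasibility problem and the fixed point problem of a nonexpansive mapping in Hilbert spaces. The hypotheses are theirs: a common solution exists, and the control sequences satisfy their three conditions. The proof consists of one recursive estimate and one weak compactness argument. It needs no preliminary bound on the iterates, no division into cases, and no lemma of Maingé type. The same proof covers a wider class of stepsizes, the split feasibility problem, and uniformly asymptotically regular nonexpansive semigroups.

**Keywords** Proximal split feasibility problems · Fixed point problems · Viscosity method · Strong convergence

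**Mathematics Subject Classification** 47H09 · 47H10 · 47J25

## 1 Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a bounded linear operator with adjoint $A^*$, and $\lambda>0$ is fixed. The functions $f:H_1\to\mathbb R\cup\{+\infty\}$ and $g:H_2\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous. The *proximal split feasibility problem* asks for a point of

$$\Gamma:=\operatorname{argmin}f\cap A^{-1}(\operatorname{argmin}g).\tag{1.1}$$

When $f$ and $g$ are the indicator functions of nonempty closed convex sets $C$ and $Q$, this is the split feasibility problem of Censor and Elfving (1994):

$$\text{find }x\in C\text{ with }Ax\in Q.\tag{1.2}$$

The basic method for (1.2) is the CQ algorithm of Byrne (2002), for which López et al. (2012) gave stepsizes that do not involve $\|A\|$. Moudafi and Thakur (2014) carried such stepsizes over to (1.1) with the weakly convergent scheme

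$$x_{n+1}=\operatorname{prox}_{\lambda\mu_nf}\big(x_n-\mu_nA^*(I-\operatorname{prox}_{\lambda g})Ax_n\big).\tag{1.3}$$

Strongly convergent variants followed. Yao et al. (2014) added an anchor point, Shehu et al. (2015) used the viscosity method of Moudafi (2000), and Shehu and Iyiola (2015) included a fixed point constraint.

Khuangsatung et al. (2019) combined (1.3) with a contraction $\psi$ and a nonexpansive mapping $S$; see Algorithm 3.1 below. Their main theorem gives strong convergence to a fixed point of $S$ in $\Gamma$, provided that one exists and that conditions (C1)–(C3) hold. Their proof first bounds the iterates and derives several descent inequalities. It then treats two cases, according to whether the distance to the solution is eventually monotone, using lemmas of Xu (2003) and Maingé (2008).

There are two established ways to shorten arguments of this kind. The first moves the case distinction into a general result, such as the sequence lemmas of Saejung and Yotkaew (2012) and He and Yang (2013), or the convergence theorem of Aoyama and Kohsaka (2014). For related split feasibility schemes, see the simplified proof of Kraikaew and Saejung (2020) and the analysis of Berinde (2024).

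The second way is the closest to ours. One derives a recursion $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\xi_n$ in which the residuals, divided by $\alpha_n$, are kept inside $\xi_n$. We associate this device with Yao et al. (2015) and Wang and Xu (2018), and claim no credit for it. In the form known to us, one first bounds the iterates, then shows that $\limsup\xi_n$ is finite, and finally studies a subsequence attaining it.

We simplify this second approach in two respects.

- We keep a negative quadratic term in $\xi_n$ as well. Along any subsequence on which $\xi_n>0$, the iterates are then automatically bounded and the residuals tend to zero. Both preliminary steps disappear.
- We obtain the recursion directly from the optimality inequalities of the two proximal steps, retaining the values of $f$ and $g$. All the residuals then appear in one estimate, with no second-order terms in $\alpha_n$. Proximal mappings with different parameters never have to be compared.

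Section 2 contains two elementary lemmas, with proofs. The theorem is proved in Sect. 3. Sections 4 and 5 treat problem (1.2) and uniformly asymptotically regular semigroups, and Sect. 6 gives two examples concerning the stepsizes.

## 2 Preliminaries

Let $H$ be a real Hilbert space, and write $\rightharpoonup$ for weak convergence. A mapping $T:H\to H$ is *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if it is $\delta$-Lipschitz for some $\delta\in[0,1)$. Its set of fixed points is denoted by $F(T)$. For a proper, convex, lower semicontinuous function $\varphi$ on $H$, the point $\operatorname{prox}_\varphi x$ is the unique minimizer of $\varphi+\frac12\|\cdot-x\|^2$.

We take for granted Banach's contraction principle, the weak sequential compactness of closed balls, the weak lower semicontinuity of convex lower semicontinuous functions, and the identity

$$\|\beta x+(1-\beta)y\|^2=\beta\|x\|^2+(1-\beta)\|y\|^2-\beta(1-\beta)\|x-y\|^2.\tag{2.1}$$

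The following two lemmas and their proofs are classical; see Bauschke and Combettes (2011).

**Lemma 2.1** *If $p=\operatorname{prox}_\varphi x$, then $\varphi(p)\le\varphi(w)+\langle x-p,p-w\rangle$ for all $w\in H$.*

**Proof** We may assume that $\varphi(w)<\infty$. For $t\in(0,1)$, minimality and convexity give

$$\varphi(p)+\tfrac12\|p-x\|^2\le(1-t)\varphi(p)+t\varphi(w)+\tfrac12\|p-x+t(w-p)\|^2.$$

Cancel the common terms, divide by $t$, and let $t\downarrow0$. ∎

If $\varphi$ is the indicator function $i_K$ of a nonempty closed convex set $K$, then $\operatorname{prox}_\varphi$ is the metric projection $P_K$, and the lemma reads

$$\langle x-P_Kx,w-P_Kx\rangle\le0,\quad\forall w\in K.\tag{2.2}$$

Adding two instances of (2.2) gives $\|P_Kx-P_Ky\|^2\le\langle x-y,P_Kx-P_Ky\rangle$, so $P_K$ is nonexpansive.

**Lemma 2.2** *Let $S:H\to H$ be nonexpansive.*

(i) *$F(S)$ is closed and convex.*

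(ii) (Browder's demiclosedness principle) *If $y_n\rightharpoonup z$ and $y_n-Sy_n\to0$, then $Sz=z$.*

**Proof** (i) A point $z$ is fixed if and only if $\|Sx-z\|^2\le\|x-z\|^2$ for all $x$; for sufficiency, take $x=z$. After cancelling $\|z\|^2$, each of these is a continuous affine inequality in $z$.

(ii) The sequence $\{y_n\}$ is bounded, and $\|y_n-Sz\|\le\|y_n-Sy_n\|+\|y_n-z\|$. Hence the right side of

$$\|z-Sz\|^2=\|y_n-Sz\|^2-\|y_n-z\|^2-2\langle y_n-z,z-Sz\rangle$$

has nonpositive upper limit. ∎

## 3 Main results

Let $S:H_1\to H_1$ be nonexpansive, let $\psi:H_1\to H_1$ be a contraction with constant $\delta\in[0,1)$, and let $\{\alpha_n\},\{\beta_n\}\subset(0,1)$.

**Algorithm 3.1** (Khuangsatung et al. 2019) Start from any $x_1\in H_1$. Given $x_n$, put

$$v_n:=\operatorname{prox}_{\lambda g}Ax_n,\qquad r_n:=Ax_n-v_n,\qquad s_n:=x_n-\operatorname{prox}_{\lambda f}x_n.$$

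Choose $\rho_n\in(0,4)$, set

$$\mu_n:=\frac{\rho_n}{2}\cdot\frac{\|r_n\|^2+\|s_n\|^2}{\|A^*r_n\|^2+\|s_n\|^2},\tag{3.1}$$

and compute

$$\begin{cases}y_n=\operatorname{prox}_{\lambda\mu_nf}\big(\alpha_n\psi(x_n)+(1-\alpha_n)x_n-\mu_nA^*r_n\big),\\ x_{n+1}=\beta_ny_n+(1-\beta_n)Sy_n.\end{cases}\tag{3.2}$$

As in the original formulation, the denominator in (3.1) is assumed to be nonzero at each step.

**Theorem 3.2** (Khuangsatung et al. 2019, Theorem 3.2) *Suppose that $\Omega:=F(S)\cap\Gamma\ne\emptyset$ and that*

(C1) *$\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n=\infty$;*

(C2) *$0<\liminf_{n\to\infty}\beta_n\le\limsup_{n\to\infty}\beta_n<1$;*

(C3) *$\displaystyle\varepsilon\le\rho_n\le\frac{4(1-\alpha_n)\|r_n\|^2}{\|r_n\|^2+\|s_n\|^2}-\varepsilon$ for some $\varepsilon>0$ and all $n$.*

*Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the point $x^*=P_\Omega\psi(x^*)\in\Omega$, which satisfies*

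$$\langle\psi(x^*)-x^*,z-x^*\rangle\le0,\quad\forall z\in\Omega.\tag{3.3}$$

**Proof** Put $\sigma:=1-\delta\in(0,1]$ and $\kappa:=\sqrt{1-\varepsilon/4}\in(0,1)$. By (3.1) and (C3), we have $\mu_n\ge\varepsilon/(2+2\|A\|^2)$ and $\mu_n\|A^*r_n\|^2\le\frac{\rho_n}2(\|r_n\|^2+\|s_n\|^2)\le(2-\frac\varepsilon2)\|r_n\|^2$. Thus

$$\inf_n\mu_n>0\qquad\text{and}\qquad\mu_n\|A^*r_n\|^2\le2\kappa^2\|r_n\|^2\quad\text{for all }n.\tag{3.4}$$

Nothing else about the stepsizes will be used.

The sets $\Gamma$ and $F(S)$ are closed and convex, so $P_\Omega\psi$ is a well-defined contraction. Its fixed point $x^*$ satisfies (3.3) by (2.2). Move the origins of $H_1$ and $H_2$ to $x^*$ and $Ax^*$, and subtract from $f$ and $g$ their minimum values. This preserves (3.2) and (3.4). Writing $u:=\psi(0)$, we may therefore assume that

$$x^*=0,\qquad S0=0,\qquad f\ge f(0)=0,\qquad g\ge g(0)=0,\qquad\langle u,z\rangle\le0\quad\forall z\in\Omega.$$

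*Step 1: the recursive estimate.* Lemma 2.1 with $w=0$, applied to $v_n$ and to $y_n$, gives

$$\|r_n\|^2+\lambda g(v_n)\le\langle A^*r_n,x_n\rangle,\tag{3.5}$$

$$\|y_n\|^2+\lambda\mu_nf(y_n)\le\alpha_n\langle\psi(x_n),y_n\rangle+(1-\alpha_n)\langle x_n,y_n\rangle-\mu_n\langle A^*r_n,y_n\rangle.\tag{3.6}$$

The three inner products in (3.6) satisfy

$$\begin{aligned}
2\langle\psi(x_n),y_n\rangle&\le\delta(\|x_n\|^2+\|y_n\|^2)+2\langle u,y_n\rangle,\\
2\langle x_n,y_n\rangle&=\|x_n\|^2+\|y_n\|^2-\|x_n-y_n\|^2,\\
-2\mu_n\langle A^*r_n,y_n\rangle&\le\kappa\|x_n-y_n\|^2+\kappa^{-1}\mu_n^2\|A^*r_n\|^2-2\mu_n\langle A^*r_n,x_n\rangle\\
&\le\kappa\|x_n-y_n\|^2-2\mu_n\big[(1-\kappa)\|r_n\|^2+\lambda g(v_n)\big].
\end{aligned}$$

The first line uses $\|\psi(x_n)-u\|\le\delta\|x_n\|$. The third is Young's inequality for $2\langle\mu_nA^*r_n,x_n-y_n\rangle$, and the fourth uses (3.4) and (3.5). Doubling (3.6) and substituting, we obtain

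$$\begin{aligned}
(1+\sigma\alpha_n)\|y_n\|^2\le{}&(1-\sigma\alpha_n)\|x_n\|^2+2\alpha_n\langle u,y_n\rangle-(1-\kappa-\alpha_n)\|x_n-y_n\|^2\\
&-2\mu_n\big[(1-\kappa)\|r_n\|^2+\lambda f(y_n)+\lambda g(v_n)\big].
\end{aligned}$$

Also, (2.1) and $\|Sy_n\|\le\|y_n\|$ give

$$\|x_{n+1}\|^2\le\|y_n\|^2-\beta_n(1-\beta_n)\|y_n-Sy_n\|^2.$$

Collect the five nonnegative residuals in

$$R_n:=\|x_n-y_n\|^2+\|r_n\|^2+f(y_n)+g(v_n)+\|y_n-Sy_n\|^2.$$

By (C1), (C2) and (3.4), there is $c>0$ such that, for all large $n$, each residual is subtracted above with a coefficient at least $c$. For these $n$,

$$\|x_{n+1}\|^2\le(1-\sigma\alpha_n)\|x_n\|^2+\alpha_n\xi_n,\qquad\xi_n:=2\langle u,y_n\rangle-\sigma\|y_n\|^2-\frac{cR_n}{\alpha_n}.\tag{3.7}$$

*Step 2: passage to the limit.* Fix $\eta>0$. We claim that $\xi_n\le\sigma\eta$ for all large $n$. Otherwise, along a subsequence,

$$\sigma\eta+\sigma\|y_n\|^2+\frac{cR_n}{\alpha_n}<2\langle u,y_n\rangle.\tag{3.8}$$

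Along this subsequence, (3.8) gives first $\|y_n\|\le2\|u\|/\sigma$, and then $cR_n\le4\|u\|^2\alpha_n/\sigma\to0$. Pass to a further subsequence with $y_n\rightharpoonup z$. Since $R_n\to0$, we have $x_n\rightharpoonup z$ and $v_n=Ax_n-r_n\rightharpoonup Az$. Weak lower semicontinuity gives $f(z)=g(Az)=0$, and Lemma 2.2(ii) gives $Sz=z$. Hence $z\in\Omega$, and (3.8) yields $\sigma\eta\le2\langle u,z\rangle\le0$. This contradiction proves the claim.

By (3.7) and the claim, there is $N$ such that

$$\|x_{n+1}\|^2-\eta\le(1-\sigma\alpha_n)(\|x_n\|^2-\eta)\le\cdots\le(\|x_N\|^2-\eta)\prod_{k=N}^n(1-\sigma\alpha_k),\quad\forall n\ge N.$$

The product tends to $0$ by (C1), so $\limsup\|x_n\|^2\le\eta$. As $\eta>0$ was arbitrary, $x_n\to0=x^*$. ∎

Since (3.1) and (C3) were used only to obtain (3.4), the proof also establishes the following.

**Corollary 3.3** *Suppose that $\Omega\ne\emptyset$ and that (C1) and (C2) hold. Let $\{x_n\}$ be generated by (3.2) with any stepsizes satisfying (3.4) for some $\kappa\in(0,1)$. Then $\{x_n\}$ converges strongly to $x^*=P_\Omega\psi(x^*)$. In the Halpern case $\psi\equiv a$, the limit is $P_\Omega a$.*

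Condition (3.4) holds for a constant stepsize $\mu>0$ with $\mu\|A\|^2<2$. It also holds for the following rule of the type introduced by López et al. (2012), which is defined at every point:

$$\mu_n:=\begin{cases}\dfrac{\rho_n\|r_n\|^2}{2\|A^*r_n\|^2},&A^*r_n\ne0,\\[2mm]1,&A^*r_n=0,\end{cases}\qquad0<\varepsilon\le\rho_n\le4-\varepsilon.\tag{3.9}$$

**Remark 3.4** The proof of Khuangsatung et al. (2019) asserts, just before their (3.11), that $\mu_n\to0$. This is incompatible with (3.4). It also passes without justification from the residual of $\operatorname{prox}_{\lambda f}$ to that of $\operatorname{prox}_{\lambda\mu_nf}$. Neither step occurs above, and their theorem holds as stated.

## 4 Convergence theorem for split feasibility problems

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $S$, $\psi$, $\{\alpha_n\}$ and $\{\beta_n\}$ be as in Sect. 3.

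**Theorem 4.1** *Suppose that $\Omega:=F(S)\cap C\cap A^{-1}(Q)\ne\emptyset$ and that (C1) and (C2) hold. Let $x_1\in H_1$, put $r_n:=(I-P_Q)Ax_n$ and $s_n:=(I-P_C)x_n$, and let*

$$y_n=P_C\big(\alpha_n\psi(x_n)+(1-\alpha_n)x_n-\mu_nA^*r_n\big),\qquad x_{n+1}=\beta_ny_n+(1-\beta_n)Sy_n.$$

*Assume that (3.4) holds for some $\kappa\in(0,1)$, as it does under (3.1) and (C3). Then $\{x_n\}$ converges strongly to $x^*=P_\Omega\psi(x^*)$.*

**Proof** Apply Corollary 3.3 with $f=i_C$ and $g=i_Q$. ∎

This contains Theorem 4.2 of Khuangsatung et al. (2019).

## 5 Convergence theorem for nonexpansive semigroups

Let $\{S(t):t\ge0\}$ be a semigroup of nonexpansive mappings on $H_1$. It is *uniformly asymptotically regular* if, for each $h\ge0$ and each bounded set $K\subset H_1$,

$$\lim_{t\to\infty}\sup_{x\in K}\|S(h)S(t)x-S(t)x\|=0.$$

The next result contains Theorem 5.4 of Khuangsatung et al. (2019).

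**Theorem 5.1** *Suppose that the semigroup is uniformly asymptotically regular, that $\Omega:=\Gamma\cap\bigcap_{t\ge0}F(S(t))\ne\emptyset$, and that $0<t_n\to\infty$. Let $\{x_n\}$ be generated by (3.2) with $S(t_n)$ in place of $S$. If (C1) and (C2) hold, and (3.4) holds for some $\kappa\in(0,1)$, then $\{x_n\}$ converges strongly to $x^*=P_\Omega\psi(x^*)$.*

**Proof** The set $\Omega$ is closed and convex by Lemma 2.2(i). Repeat the proof of Theorem 3.2 with $S(t_n)$ in place of $S$. Only the verification that the weak limit $z$ is a common fixed point changes. Along the bounded subsequence in Step 2, for each $h\ge0$,

$$\|y_n-S(h)y_n\|\le2\|y_n-S(t_n)y_n\|+\|S(t_n)y_n-S(h)S(t_n)y_n\|\to0.$$

Hence $S(h)z=z$ by Lemma 2.2(ii). ∎

## 6 Examples

In both examples, $H_1=H_2=\mathbb R$, $A=S=I$, $\psi=0$, $\alpha_n=1/(n+2)$ and $\beta_n=1/2$.

**Example 6.1** Take $f=0$, $g=i_{\{0\}}$, $\rho_n=1$ and $x_1=1$. Then $r_n=x_n$ and $s_n=0$, and Algorithm 3.1 gives

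$$\mu_n=\frac12,\qquad x_{n+1}=\frac{n}{2(n+2)}\,x_n,\qquad x_n=\frac{2^{2-n}}{n(n+1)}.$$

Conditions (C1)–(C3) hold with $\varepsilon=1$. The iterates tend to the solution $0$ while the stepsize stays constant, which illustrates Remark 3.4.

**Example 6.2** Take $f=i_{[0,\infty)}$, $g=i_{(-\infty,0]}$ and $x_1=-1$. Then $\Omega=\{0\}$, $r_1=0$ and $s_1=-1$. Condition (C3) would require $\varepsilon\le\rho_1\le-\varepsilon$, so no choice of parameters satisfies it. Corollary 3.3 still applies with the stepsizes (3.9), and gives $x_n\to0$.
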